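# Reduced Bases by Weak Greedy Selection: the Optimal Number of Snapshots Is of Order $n\alpha(n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

The offline stage of a reduced basis method computes elements ("snapshots") of a compact set $\mathcal F$ in a real Hilbert space until their span approximates $\mathcal F$ to a given tolerance $\varepsilon$. Each snapshot is found by maximizing, up to a factor $\gamma$, the distance to a subspace. We determine the worst-case order of the number of snapshots when this subspace may be any subspace of the current span. Only snapshots are counted, while error estimation and finite dimensional computations are free.

Let $n$ be the smallest index for which the Kolmogorov width satisfies $d_n(\mathcal F)\le\gamma\varepsilon/2$. We give a deterministic algorithm which, given $\varepsilon$ and $\gamma$, reaches the certified accuracy $\varepsilon$ with $O_\gamma(n\alpha(n))$ snapshots, where $\alpha$ is the inverse Ackermann function. Nothing is assumed about the decay of the widths. For every $\gamma<1$ this order is optimal, in the worst case over the set and the weak maximizers. The lower bound holds for every fixed ratio between tolerance and width. It also covers selection by any seminorm that is invariant under the orthogonal maps fixing the previous snapshots.

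**Key Words:** Reduced basis, weak greedy algorithm, Kolmogorov widths, instance optimality, inverse Ackermann function.

**Mathematical Subject Classification:** 41A46, 41A65, 65N15, 65Y20.

# 1 Introduction

## 1.1 The cost of a reduced basis

Let $\mathcal H$ be a real Hilbert space and let $\mathcal F\subset\mathcal H$ be nonempty and compact. In the reduced basis method [12], $\mathcal F$ consists of the solutions $u_\mu$ of a parametric elliptic problem. One computes a few of them, the *snapshots*, and uses their span for all further parameter values. Each snapshot requires a full solve, so one wants as few as possible.

For a finite dimensional subspace $W$, write $P_W$ for the orthogonal projector onto $W$ and
$$E(W):=\max_{f\in\mathcal F}\operatorname{dist}(f,W).$$
The benchmark is the Kolmogorov width, or equivalently its inverse function:
$$d_n:=d_n(\mathcal F):=\min_{\dim Y\le n}E(Y),\qquad N(\varepsilon):=\min\{n\ge0:\ d_n\le\varepsilon\}.$$
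At least $N(\varepsilon)$ snapshots are needed for accuracy $\varepsilon$. A method is *instance optimal* if it never needs more than $CN(c\varepsilon)$, with $c,C>0$ independent of $\mathcal F$ and $\varepsilon$.

## 1.2 Earlier results

The weak greedy algorithm with parameter $0<\gamma\le1$ adds to $V_m:=\operatorname{span}\{f_0,\dots,f_{m-1}\}$ an element $f_m\in\mathcal F$ with $\operatorname{dist}(f_m,V_m)\ge\gamma\sigma_m$, where $\sigma_m:=E(V_m)$.

Buffa, Maday, Patera, Prud'homme and Turinici [5] bounded $\sigma_n/d_n$ by an exponential in $n$. Binev, Cohen, Dahmen, DeVore, Petrova and Wojtaszczyk [4] showed that such growth occurs. They also proved that $\sigma_n$ nevertheless inherits every polynomial rate from $d_n$. DeVore, Petrova and Wojtaszczyk [6] obtained
$$\sigma_{2n}\le\sqrt2\,\gamma^{-1}\sqrt{d_0d_n}.\tag{1.1}$$
Related bounds through entropy numbers and singular values are in [9] and [7].

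For a comparison with $d_n$ itself, Neumayer, Pozharska and Ullrich [10, Theorem 2.5] work with kernel translates and $\gamma=\frac12$. They show that $\lceil4n\log_2(2+d_0/d_n)\rceil$ greedy steps give error at most $16d_n$. Starting from the bound of [5] and applying (1.1) repeatedly, one finds that $O(n\log n)$ steps give error $O(d_n)$.

Much better snapshots exist. By [4, Theorem 4.1], the best $n$ snapshots give error at most $(n+1)d_n$. By a theorem of Neumayer and Ullrich [11], the best $2n$ give at most $2d_n$. Both proofs maximize a volume over all tuples from $\mathcal F$, which presupposes that all solutions are known. We ask how many snapshots must be *computed* in order to reach such an accuracy.

## 1.3 Weak greedy selection

The weak greedy step was introduced in [4] to describe what a residual error estimator can deliver. Let $V$ be the span of the snapshots computed so far. The reduced problem on $V$ contains the reduced problem on every subspace $W\subset V$. For each such $W$ one therefore has, without further solves, an estimator $\Delta_W$ with
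$$c_*\Delta_W(f)\le\operatorname{dist}(f,W)\le C_*\Delta_W(f),\qquad f\in\mathcal F.\tag{1.2}$$
Let $f(W)$ maximize $\Delta_W$ over $\mathcal F$, and put $r(W):=c_*\Delta_W(f(W))$ and $\gamma:=c_*/C_*$. Then
$$\gamma E(W)\le r(W)\le\operatorname{dist}(f(W),W),\qquad f(W)\in\mathcal F.\tag{1.3}$$

We take (1.3) as our model and call it *weak greedy selection*. An algorithm knows $\gamma$ and starts from $V=\{0\}$. It may read the numbers $r(W)$, $W\subset V$, free of charge. At unit cost it may choose some $W\subset V$ and obtain $f(W)$, which is then added to $V$. The answers are arbitrary subject to (1.3), and they may change after each snapshot.

We call the choice $W=V$ a *greedy step*. The weak greedy algorithm is the algorithm that makes only greedy steps.

## 1.4 Results and organization

For integers $k,t\ge1$ define
$$A_1(t):=2t,\qquad A_{k+1}(t):=A_k^{(t)}(1),$$
where the superscript denotes iteration. Thus $A_2(t)=2^t$, and $A_3(t)$ is a tower of $t$ twos. Put
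$$\alpha_k(n):=\min\{t\ge1:A_k(t)\ge n\},\qquad\alpha(n):=\min\{k\ge1:A_k(3)\ge n\}.$$
The inverse Ackermann function $\alpha$ is unbounded, but it grows more slowly than every $\alpha_k$.

Theorem 3.2 gives an algorithm that takes $\varepsilon$ as input and reaches $E(V)\le\varepsilon$ with at most
$$C\bigl(1+\ln\gamma^{-1}\bigr)\,n\,\alpha(n),\qquad n=N(\gamma\varepsilon/2),$$
snapshots, where $C$ is absolute.

Corollary 4.4 gives the converse. Fix $\gamma<1$ and $R\ge1$. For all large $n$ there are a set with $d_n\le1$ and answers obeying (1.3) for which every algorithm has error above $R$ after $n\alpha(n)/13$ snapshots. So for $\gamma<1$ no algorithm in this model is instance optimal, and the loss is exactly of order $\alpha(n)$.

We also treat fixed oversampling, when an upper bound for $d_n$ is given. With $O_\gamma(kn)$ snapshots one comes within a factor $O_{\gamma,k}(\alpha_k(n))$ of that bound. For $\gamma<1$ this is optimal up to a constant factor in the index $k$.

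Both bounds reflect the same mechanism. Snapshots lie close to an optimal space but not in it, and their deviations are amplified when they are combined with large coefficients. Once a group of directions has been found, a proportional number of further snapshots makes the coefficients on that group bounded. Each separate group still contributes an amplification, so groups must be merged as the error approaches the tolerance. The depth of the resulting hierarchy is of order $\alpha(n)$. Recursions of this kind are familiar from union-find and range query problems [13, 14, 1], although we use no result from that literature.

In §2 we construct the merging step, which we call consolidation. The algorithm is analyzed in §3, and the lower bound is proved in §4.

# 2 Greedy steps and consolidation

Throughout §2 and §3, $V$ denotes the current span. For a subspace $U\subset V$ and $\lambda>0$, let
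$$N_U(\lambda):=\min\{\dim Y:\ E(U+Y)\le\lambda\}.$$
This number is nonincreasing in both $U$ and $\lambda$, and $N_{\{0\}}=N$. We write $|\cdot|$ for the Euclidean norm and set
$$c_\gamma:=8+7\ln\gamma^{-1},\qquad\kappa:=9\gamma^{-2}.$$

## 2.1 Two estimates for greedy steps

The first two lemmas are variants of known results. The first goes back to [5] (see also [4, §4.2]), and the second is the determinant argument of [6].

**Lemma 2.1** *After $n$ greedy steps from $\{0\}$, one has $\sigma_n\le(1+\gamma^{-1})^{n+1}d_n$.*

**Proof:** Assume $\sigma_n>0$ and let $f_n:=f(V_n)$. Then $f_0,\dots,f_n$ are linearly independent. Their coordinates $a_{ij}$ in the Gram–Schmidt basis form a lower triangular matrix with $|a_{ij}|\le\sigma_j$ and $a_{jj}\ge\gamma\sigma_j$.

Take a unit vector $y\in V_{n+1}$ orthogonal to an optimal space for $d_n$, and put $x_j:=\sigma_j|y_j|$. From $|\langle f_i,y\rangle|\le d_n$ we get $\gamma x_i\le d_n+\sum_{j<i}x_j$. By induction,
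$$d_n+\sum_{j\le n}x_j\le(1+\gamma^{-1})^{n+1}d_n.$$
It remains to note that $\sum_jx_j\ge\sigma_n$. $\square$

The procedure $\mathrm{GREEDY}(\lambda)$ makes greedy steps as long as $r(V)>\gamma\lambda$. When it stops, $E(V)\le\lambda$.

**Lemma 2.2** *Suppose $\mathrm{GREEDY}(\lambda)$ starts with $U\subset V$ and $E(V)\le s$. Let $0<d\le\gamma\lambda$ and $n:=N_U(d)$. If $n=0$, it makes no step. If $n\ge1$ and it makes at least $qn$ steps for an integer $q\ge2$, then*
$$(\gamma\lambda)^{2q}<e\,q\,s^2d^{2q-2}.\tag{2.1}$$

**Proof:** If $n=0$, then $r(V)\le E(U)\le\gamma\lambda$. Otherwise, project the first $qn$ new snapshots onto the orthogonal complement of the initial $V$, and form their Gram matrix. Its determinant exceeds $(\gamma\lambda)^{2qn}$, and its trace is at most $qns^2$.

The projected vectors lie within $d$ of a space of dimension at most $n$. Hence the $(q-1)n$ smallest eigenvalues have sum at most $qnd^2$. The arithmetic–geometric mean inequality, applied separately to these and to the other $n$ eigenvalues, bounds the determinant by
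$$(qs^2)^n\Bigl(\frac{q\,d^2}{q-1}\Bigr)^{(q-1)n}\le\bigl(e\,q\,s^2d^{2q-2}\bigr)^n.\qquad\square$$

## 2.2 Consolidation

The next lemma turns an approximation with uncontrolled coefficients into one with bounded coefficients. The exchange in Step 2 follows the construction of barycentric spanners in [2]. Step 3 is a determinant search of the kind used for volumetric spanners [8, 3]. Here the set is known only approximately, and the count must be in terms of widths rather than ambient dimension.

**Lemma 2.3 (Consolidation)** *Let $U\subset V$ and $E(V)\le\lambda$. There is a procedure $\mathrm{CONS}(U,\lambda)$ that computes $m\le c_\gamma N_U(\lambda)$ snapshots $f_1,\dots,f_m$ and returns a subspace $W\perp U$ of the new span with the following properties. Put $Sc:=\sum_{i=1}^mc_i(I-P_U)f_i$ for $c\in\mathbb R^m$. Then:*

*(a) $E(U+W)\le\kappa\lambda$;*

*(b) every $w\in W$ equals $Sc$ for some $c$ with $|c|\le\|w\|/\lambda$;*

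*(c) for every $f\in\mathcal F$, $P_Wf=Sc$ for some $c$ with $|c|\le\kappa$.*

**Proof:** By scaling, let $\lambda=1$. Put $\mathcal G:=(I-P_U)\mathcal F$ and $\phi(u):=\max_{g\in\mathcal G}|\langle g,u\rangle|$.

For $0\ne u\in V\cap U^\perp$, the hyperplane $W_u:=V\cap u^\perp$ satisfies
$$\operatorname{dist}(f,W_u)^2=\|u\|^{-2}\langle f,u\rangle^2+\operatorname{dist}(f,V)^2.$$
Set $r[u]:=\|u\|\,r(W_u)$ and $g[u]:=(I-P_U)f(W_u)$. Since $E(V)\le1$ at all times, (1.3) gives
$$\gamma\phi(u)\le r[u]\le|\langle g[u],u\rangle|+\|u\|.\tag{2.2}$$

For a tuple $\mathbf x=(x_1,\dots,x_j)$ in $\mathcal H$, let $D(\mathbf x):=\det\bigl(I+(\langle x_i,x_l\rangle)_{i,l}\bigr)$, with $D=1$ for the empty tuple. Define the dual pair of norms
$$[u]_{\mathbf x}^2:=\|u\|^2+\sum_i\langle x_i,u\rangle^2,\qquad\|y\|_{\mathbf x}:=\max_{[u]_{\mathbf x}=1}\langle y,u\rangle\le\|y\|.$$
For $y\neq0$ the maximum is attained at a multiple of $(I+\sum_ix_i\otimes x_i)^{-1}y$, which lies in the span of $\mathbf x$ and $y$. The rank-one update formula for determinants reads
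$$D(\mathbf x,y)=D(\mathbf x)\bigl(1+\|y\|_{\mathbf x}^2\bigr).\tag{2.3}$$
Let $D_j$ be the maximum of $D$ on $\mathcal G^j$. It is nondecreasing in $j$.

*Step 1: the dimension.* Let $X$ be the space $V\cap U^\perp$ at the start of the procedure. Choose $Y\subset X$ of least dimension $k$ with $r(U+Y)\le2$. If $E(U+Y')\le1$, then $E(U+P_XY')\le\sqrt2$. Therefore
$$k\le N_U(1),\qquad\operatorname{dist}(g,Y)\le2/\gamma\quad(g\in\mathcal G).$$
We claim that
$$D_m\le(10\gamma^{-2})^mD_k,\qquad m\ge k.\tag{2.4}$$
Write the Gram matrix of a tuple in $\mathcal G^m$ as $M_1+M_2$, corresponding to the components in $Y$ and $Y^\perp$. Both matrices are positive semidefinite, so
$$\det(I+M_1+M_2)\le\det(I+M_1)\det(I+M_2).$$
Hadamard's inequality bounds the second factor by $(5\gamma^{-2})^m$. The first factor is the sum of the $2^m$ principal minors of $M_1$. Those of order above $k$ vanish, and the others are at most $D_k$. This proves (2.4).

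*Step 2: a tuple of large volume.* Using the initial values of $r[\cdot]$, define the compact set
$$Z:=\{z\in X:\ \gamma|\langle z,u\rangle|\le r[u]\text{ for all }0\ne u\in X\}.$$
It is known to the algorithm, and it contains $P_X\mathcal G$ by (2.2). Since $\|g-P_Xg\|\le1$ on $\mathcal G$, (2.2) also gives
$$\gamma|\langle z,u\rangle|\le\phi(P_Xu)+\|u\|\le\phi(u)+2\|u\|,\qquad z\in Z,\ u\in\mathcal H.\tag{2.5}$$

Choose $(z_1,\dots,z_k)\in Z^k$ maximizing $D$. By (2.3) and $1+(t+1)^2\le3(1+t^2)$, replacing an entry $g\in\mathcal G$ of a tuple by $P_Xg$ decreases $D$ by a factor of at most $3$. Hence $D(z_1,\dots,z_k)\ge3^{-k}D_k$.

Now replace $z_1,\dots,z_k$ one at a time by projected snapshots. When $z_i$ is treated, let $\mathbf x$ consist of the other $k-1$ current entries. Choose $u\in V\cap U^\perp$ with $[u]_{\mathbf x}=1$ and $\langle z_i,u\rangle=\|z_i\|_{\mathbf x}$, and replace $z_i$ by $g_i:=g[u]$. By (2.2), (2.5) and $\|u\|\le1$,
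$$\|g_i\|_{\mathbf x}\ge\gamma\phi(u)-1\ge\gamma^2\|z_i\|_{\mathbf x}-3.$$
It follows that $1+\|z_i\|_{\mathbf x}^2\le11\gamma^{-4}(1+\|g_i\|_{\mathbf x}^2)$. After $k$ snapshots we thus have
$$D(g_1,\dots,g_k)\ge(33\gamma^{-4})^{-k}D_k.\tag{2.6}$$

*Step 3: completion.* Let $\mathbf g$ be the current tuple. As long as some $0\ne u\in V\cap U^\perp$ satisfies $r[u]>6\gamma^{-1}[u]_{\mathbf g}$, append $g[u]$ to $\mathbf g$. By (2.2), $\|g[u]\|_{\mathbf g}>5/\gamma$, so each such step multiplies $D$ by more than $25\gamma^{-2}$.

When the tuple has length $m$, (2.4) and (2.6) yield
$$(5/2)^m\le(825\gamma^{-6})^k.$$
So the process stops with $m\le c_\gamma k$. At that point, by (2.2),
$$\phi(u)\le6\gamma^{-2}[u]_{\mathbf g},\qquad u\in V\cap U^\perp.\tag{2.7}$$

*Step 4: the subspace.* Let $W$ be spanned by the eigenvectors of $SS^*$ with eigenvalue at least $1$. For $w\in W$, let $u\in W$ solve $SS^*u=w$, and put $c:=S^*u$. Then $Sc=w$ and $\|u\|\le|c|\le\|w\|$, which proves (b).

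If $w=P_Wf$, then (2.7) gives
$$|c|^2=\langle f,u\rangle\le\phi(u)\le6\sqrt2\,\gamma^{-2}|c|,$$
which proves (c).

Finally, a unit vector $u\in V$ orthogonal to $U+W$ has $[u]_{\mathbf g}^2\le2$. By (2.7), $E(U+W)^2\le72\gamma^{-4}+1\le\kappa^2$, which proves (a). $\square$

We next show that successive consolidations remove hardly more dimensions than an optimal space needs. The coefficient $1$ in front of $N_{U_0}$ below is essential: a larger constant would lead to a bound exponential in $\alpha(n)$.

**Lemma 2.4** *Let $0<\eta\le1$ and $\rho:=2\kappa/\sqrt\eta$. For $j=1,\dots,b$, suppose that $\mathrm{CONS}(U_{j-1},\lambda_j)$ uses $m_j$ snapshots and returns $W_j$, where $\lambda_j\ge\lambda$ and $U_j:=U_{j-1}+W_j$. Other snapshots may be computed between these calls. Then*
$$\sum_{j=1}^b\dim W_j\le N_{U_0}(\rho^{-b-1}\lambda)+\eta\sum_{j=1}^bm_j.$$

**Proof:** Put $\varepsilon_j:=\rho^{j-b-1}\lambda$, and let $S_j$ be the map $S$ of the $j$th call. Choose $Y_0\supset U_0$ with $E(Y_0)\le\varepsilon_0$ and $\dim Y_0\le\dim U_0+N_{U_0}(\varepsilon_0)$. We construct $Y_0\subset Y_1\subset\dots\subset Y_b$ with $\dim Y_j\le\dim Y_{j-1}+\eta m_j$ and
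$$\operatorname{dist}\bigl((I-P_{U_j})f,Y_j\bigr)\le\varepsilon_j,\qquad f\in\mathcal F.\tag{2.8}$$
For $j=0$, (2.8) holds by the choice of $Y_0$.

Assume (2.8) for $j-1$. Then $(I-P_{Y_{j-1}})S_j$ has squared Hilbert–Schmidt norm at most $m_j\varepsilon_{j-1}^2$. So at most $\eta m_j$ of its singular values exceed $\varepsilon_{j-1}/\sqrt\eta$. Adding the corresponding left singular vectors to $Y_{j-1}$ gives a space $Y_j$ with
$$\|(I-P_{Y_j})S_j\|\le\varepsilon_{j-1}/\sqrt\eta.\tag{2.9}$$
We have $(I-P_{U_j})f=(I-P_{U_{j-1}})f-P_{W_j}f$. By (2.9) and Lemma 2.3(c), the left side of (2.8) is at most $(1+\kappa/\sqrt\eta)\varepsilon_{j-1}\le\varepsilon_j$. This completes the construction.

By (2.9) and Lemma 2.3(b),
$$\operatorname{dist}(w,Y_b)\le\rho^{j-b-1}\|w\|,\qquad w\in W_j.$$
The spaces $U_0,W_1,\dots,W_b$ are mutually orthogonal, $U_0\subset Y_b$, and $\sum_{j=1}^b\rho^{j-b-1}<1$. Hence $\operatorname{dist}(x,Y_b)<\|x\|$ for every $0\ne x\in U_b$. Thus $P_{Y_b}$ is injective on $U_b$, and $\dim U_b\le\dim Y_b$. $\square$

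# 3 Upper estimates

We use the following properties of the functions $A_k$. By induction, $A_k(1)=2$, $A_k(t)\ge2t$, and $A_k$ is increasing. Moreover,
$$A_{k+1}(t)=A_k\bigl(A_{k+1}(t-1)\bigr)\ge A_k(2t-2),\qquad t\ge2.\tag{3.1}$$
In particular, $A_k(t)$ is nondecreasing in $k$.

## 3.1 A recursive descent

Fix an integer $h\ge1$, the depth of the recursion, and put
$$\eta:=\frac1{5c_\gamma h},\qquad\rho:=\frac{2\kappa}{\sqrt\eta}=18\gamma^{-2}\sqrt{5c_\gamma h}.\tag{3.2}$$
For $1\le k\le h$ we define procedures $\mathrm{DESCEND}_k(U,\lambda,\beta)$, where $U\subset V$, $\lambda>0$, and $\beta\ge2$ is an integer.

The procedure $\mathrm{DESCEND}_1(U,\lambda,\beta)$ is $\mathrm{GREEDY}(\lambda)$.

To define $\mathrm{DESCEND}_{k+1}(U,\lambda,\beta)$, set
$$\beta_j:=A_{k+1}(j)\quad(1\le j\le\beta),\qquad\lambda_1:=\lambda,\qquad\lambda_j:=\rho^{\beta_j+1}\lambda_{j-1}\quad(2\le j\le\beta).$$
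Put $U_\beta:=U$. For $j=\beta-1,\dots,1$, carry out the following steps.

1. Call $\mathrm{DESCEND}_k(U_{j+1},\rho^{\beta_j+1}\lambda_j,\beta_j)$.
2. Call $\mathrm{GREEDY}(\lambda_j)$.
3. Set $W_j:=\mathrm{CONS}(U_{j+1},\lambda_j)$ and $U_j:=U_{j+1}+W_j$.

The recursive call in step 1 stops well above $\lambda_j$. This allows its cost to be charged to $W_j$ alone.

**Proposition 3.1** *Let $1\le k\le h$ and suppose $E(V)\le\rho^{A_k(\beta)}\lambda$. Then $\mathrm{DESCEND}_k(U,\lambda,\beta)$ ends with $E(V)\le\lambda$, and the number of snapshots it computes is at most*
$$21\,c_\gamma\,k\,N_U(\rho^{-\beta}\lambda).$$

**Proof:** Write $n:=N_U(\rho^{-\beta}\lambda)$. We prove the bound $C_kn$, where
$$C_1:=4,\qquad C_{k+1}:=(1+1/h)C_k+5(4+c_\gamma).$$
This suffices, because $C_k\le5e(4+c_\gamma)k\le21c_\gamma k$ for $k\le h$.

For $k=1$, apply Lemma 2.2 with $s=\rho^{2\beta}\lambda$, $d=\rho^{-\beta}\lambda$ and $q=4$. Inequality (2.1) would read $\gamma^8<4e\rho^{-2\beta}$. This is false, since $\beta\ge2$ and $\rho\ge2\gamma^{-2}$.

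Assume the claim for $k$, and consider $\mathrm{DESCEND}_{k+1}$. We first check that round $j$ begins with $E(V)\le\lambda_{j+1}$. For the first round this follows from $\lambda_\beta\ge\rho^{A_{k+1}(\beta)}\lambda$. For later rounds it follows from step 2 of the preceding round.

By (3.1), $\lambda_{j+1}=\rho^{A_k(\beta_j)+1}\lambda_j$, so the induction hypothesis applies to step 1. Put $w_j:=\dim W_j$. By Lemma 2.3(a) and $\kappa\le\rho$, step 1 costs at most
$$C_kN_{U_{j+1}}(\rho\lambda_j)\le C_kw_j.$$

Let $\nu_j:=N_{U_{j+1}}(\rho^{-\beta_j}\lambda_j)$. Step 2 begins with $E(V)\le\rho^{\beta_j+1}\lambda_j\le\rho^{2\beta_j}\lambda_j$. By the case $k=1$, it costs at most $4\nu_j$. Step 3 costs $m_j\le c_\gamma\nu_j$.

Since $\beta_1=2\le\beta$, we have $\nu_1\le n$. For $j\ge2$, Lemma 2.3(a) in the next round gives
$$E(U_{j+1}+W_j+W_{j-1})\le\rho\lambda_{j-1}=\rho^{-\beta_j}\lambda_j,$$
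so $\nu_j\le w_j+w_{j-1}$. With $K:=\sum_jw_j$, we obtain $\sum_j\nu_j\le2K+n$.

Now apply Lemma 2.4 to the $\beta-1$ consolidations of step 3, in the order in which they are made. It gives
$$K\le n+\frac{2K+n}{5h},\qquad\text{hence}\qquad K\le\Bigl(1+\frac1h\Bigr)n.$$
The total cost is therefore at most
$$C_kK+(4+c_\gamma)(2K+n)\le C_{k+1}n.$$
The last round ends with $E(V)\le\lambda_1=\lambda$. $\square$

## 3.2 The main estimate

**Theorem 3.2** *Let $0<\gamma\le1$. There is a deterministic algorithm using weak greedy selection with the following property. Given $\varepsilon>0$, for every compact $\mathcal F$ and all answers obeying (1.3), it stops with $E(V)\le\varepsilon$ after at most*
$$28\,c_\gamma\,n\,\alpha(n)$$
*snapshots, where $n=N(\gamma\varepsilon/2)$. The algorithm does not need to know $n$.*

**Proof:** Put $d:=\gamma\varepsilon/2$. The algorithm has three stages.

First, make greedy steps until the first index $m$ with $r(V_m)\le(1+\gamma^{-1})^{m+1}d$. By Lemma 2.1, $m\le n$. Set $h:=\alpha(m)\le\alpha(n)$ and define $\rho$ by (3.2). Then
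$$E(V)\le\rho^{m+2}d\le\rho^{A_h(3)}\rho^3d.$$

Second, call $\mathrm{DESCEND}_h(\{0\},\rho^3d,3)$. By Proposition 3.1, this costs at most $21c_\gamma hn$ and gives $E(V)\le\rho^3d$.

Third, call $\mathrm{GREEDY}(\varepsilon)$. With $U=\{0\}$, $s=\rho^3d$ and $\gamma\varepsilon=2d$, inequality (2.1) becomes $4^q<eq\rho^6$. Since $eq\le2^{q+1}$, it fails for $q:=\lceil1+6\log_2\rho\rceil$. By (3.2), $q\le6c_\gamma h$. So this stage costs at most $6c_\gamma hn$.

Adding the three costs proves the theorem. $\square$

## 3.3 Fixed oversampling

**Theorem 3.3** *Let $k\ge1$. Given $n\ge1$ and $d>0$ with $d_n(\mathcal F)\le d$, one can reach*
$$E(V)\le C(\gamma,k)\,\alpha_k(n)\,d$$
*by weak greedy selection with at most $22c_\gamma(k+2)n$ snapshots.*

**Proof:** Let $h:=k+2$ and $\beta:=\max\{3,\alpha_h(n)\}$. By Lemma 2.1, $n$ greedy steps give $E(V)\le\rho^{n+1}d$. Proposition 3.1 then applies to $\mathrm{DESCEND}_h(\{0\},\rho^\beta d,\beta)$, which reaches error $\rho^\beta d$ within the stated budget.

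If $\beta=3$ we are done. If $\beta>3$, then
$$n>A_{k+2}(\beta-1)=A_{k+1}\bigl(A_{k+2}(\beta-2)\bigr)\ge A_k\bigl(A_3(\beta-2)\bigr).$$
So $\alpha_k(n)>A_3(\beta-2)$. The claim follows because $\rho^\beta/A_3(\beta-2)$ is bounded in $\beta$. $\square$

**Remark 3.4** The oversampling need not affect the online stage. After the algorithm of Theorem 3.2 has stopped, apply Step 1 of Lemma 2.3 with $U=\{0\}$ and $\lambda=\varepsilon$. Without further snapshots, this gives $Y\subset V$ with $\dim Y\le N(\varepsilon)$ and $E(Y)\le2\varepsilon/\gamma$.

**Remark 3.5** Let $G$ be a real positive semidefinite matrix, viewed as the Gram matrix of a finite set. Its diagonal and the columns already read determine (1.3) with $\gamma=1$. Suppose some $G'$ of rank $n$ satisfies $0\preceq G'\preceq G$ and $\max_i(G-G')_{ii}\le\varepsilon^2/4$. Then $d_n\le\varepsilon/2$. So Theorem 3.2 produces a Nyström approximation with entrywise error at most $\varepsilon^2$ from the diagonal and $O(n\alpha(n))$ columns.

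# 4 A lower bound

We prove the lower bound for a larger class of algorithms. A *criterion* at step $m$ is a seminorm $p$ on $\mathcal H$ that is invariant under all orthogonal maps fixing $V_m$ pointwise. The algorithm chooses a criterion and receives some $f_m\in\mathcal F$ with
$$p(f_m)\ge\gamma\max_{f\in\mathcal F}p(f).\tag{4.1}$$
As before, $\sigma_m:=E(V_m)$.

The invariance expresses that directions orthogonal to all known snapshots cannot yet be told apart. Distances to subspaces of $V_m$ are criteria, so the model (1.3) is included, with $r(W):=\gamma E(W)$. Tikhonov regularized errors and arbitrary seminorms of $P_{V_m}f$ are criteria as well, and so are sums and maxima of these.

**Theorem 4.1** *Let $0<\gamma<1$, $\delta:=(1-\gamma)/2$ and $R\ge1/\delta$. Let $h\ge1$, $B\ge6hR^2\delta^{-2}$ and $n\ge A_{2h+3}(B)$ be integers. There are a finite subset $\mathcal F$ of a Euclidean space with $d_n(\mathcal F)\le1$, and a rule for choosing $f_m$ subject to (4.1), such that for every sequence of criteria*
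$$\sigma_m>R\qquad\text{for all }m<hn/4.$$

The conclusion holds for every sequence of criteria. It therefore covers randomized algorithms, and even algorithms that know $\mathcal F$ in advance. The proof occupies §4.1–§4.3.

## 4.1 The set

We use an ordered rooted tree with all leaves at depth $h$. Let $\operatorname{ht}(v)$ be the height of a node $v$, so that leaves have height $0$. Let $\ell(v)$ be one plus the number of leaves to the right of the subtree of $v$. We require that every inner node $v$ have exactly $B\ell(v)$ children.

Such a tree is built depth first from right to left, since $\ell(v)$ is then known when $v$ is reached. A node of height $k$ with $\ell(v)=\ell$ has $\tau_k(\ell)-\ell$ leaves in its subtree, where
$$\tau_0(\ell)=\ell+1,\qquad\tau_{k+1}(\ell)=\tau_k^{(B\ell)}(\ell).$$

For $x\ge4$ we have $x\le2^{x-2}\le A_j^{(x-2)}(1)$. Together with (3.1), this gives
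$$A_j^{(x)}(x)\le A_{j+1}(2x-2)\le A_{j+2}(x).\tag{4.2}$$
By induction on $k$, it follows that $B\tau_k(\ell)\le A_{2k+1}(B\ell)$. So the number $L$ of leaves satisfies $\max\{h,10\}\le B\le L\le A_{2h+1}(B)$. By (4.2) again,
$$n_0:=(L!)^h\le2^{L^3}\le2^{2^L}\le A_{2h+1}^{(3)}(B)\le A_{2h+3}(B).$$
Rounding $n$ down to a multiple of $n_0$ loses at most a factor $2$. It therefore suffices to assume that $n_0$ divides $n$ and to prove
$$\sigma_m>R\qquad\text{for all }m<hn/2.\tag{4.3}$$

Assign the interval $\{1,\dots,n\}$ to the root. Split the interval $I_v$ of each inner node into equal consecutive parts, one for each child. This is possible because every node has at most $L$ children. Write $n_v:=\#I_v$.

Let $\Theta$ be the diagonal matrix whose entries on the interval $I_i$ of a leaf $i$ equal $n_i^{-1/2}$. For each node $v$ put
$$a_v:=\delta^{\operatorname{ht}(v)},\qquad X_v:=\bigl\{a_v\Theta\xi:\ \xi\in\{-1,0,1\}^n,\ \operatorname{supp}\xi\subset I_v\bigr\}.$$
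The restriction of any $x\in X_v$ to the interval of a leaf has norm at most $1$.

For each node $v$ and each $x\in X_v$, the set $\mathcal F$ contains $hn$ elements $x+e$. We call them the *copies* of $x$ and say that they have *type* $v$. Every element has its own vector $e$. These vectors are orthonormal and orthogonal to $\mathbb R^n$. Thus $d_n(\mathcal F)\le E(\mathbb R^n)=1$.

## 4.2 The selection rule

For a leaf $i$ and a node $v$, define $J_v(i)\subset I_v$ as follows.

- If $v$ is a leaf, $J_v(i):=I_v$ when $v=i$ or $v$ is to the left of $i$, and $J_v(i):=\emptyset$ otherwise.
- If $v$ is an inner node, $J_v(i)$ is the union of the intervals of those children of $v$ whose leaves all lie strictly to the left of $i$.

A vector $x\in X_v$ and its copies are *available at $i$* if $\operatorname{supp}x\subset J_v(i)$. The set of available elements grows as $i$ moves to the right.

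Suppose that $m<hn/2$ and $\sigma_m>R$. Let $i_m$ be the leftmost leaf with
$$R^2\ell(i_m)<\sigma_m^2.\tag{4.4}$$
It exists because the last leaf has $\ell=1$, and it can only move to the right as $m$ increases. The rule is to return a maximizer of $p$ among the elements available at $i_m$. At all other steps, we return a maximizer over $\mathcal F$.

**Lemma 4.2** *This rule satisfies (4.1).*

**Proof:** Let $i:=i_m$. Let $p^*$ be the maximum of $p$ on $\mathcal F$, and $p_0$ its maximum on the elements available at $i$. We first draw two consequences of the invariance of $p$.

On $V_m^\perp$ we have $p=\omega\|\cdot\|$ for some $\omega\ge0$. Reflection in $V_m$ and the triangle inequality give $p((I-P_{V_m})f)\le p(f)$. Hence
$$\omega\sigma_m\le p^*.\tag{4.5}$$

Next, an available vector $x$ has a copy $x+e$ that has not been selected. The reflection in $e^\perp$ fixes $V_m$ and $x$. Hence
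$$p(x)\le\tfrac12\bigl(p(x+e)+p(x-e)\bigr)=p(x+e)\le p_0.\tag{4.6}$$

Now let $f=x+e$ be an element of type $v$ that is not available at $i$. Write $x=x'+y$, where $y$ is the part of $x$ on the leaves to the right of $i$. All earlier snapshots are available at $i$, so $y+e\perp V_m$. Also $\|y+e\|^2\le\ell(i)$. By (4.4) and (4.5),
$$p(y+e)\le p^*/R\le\delta p^*.$$

The node $v$ either lies to the right of $i$, in which case $x'=0$, or is a proper ancestor of $i$. In the second case, let $v=v_0,v_1,\dots,v_k=i$ be the path from $v$ to $i$. The sets $J_{v_j}(i)$ partition the part of $I_v$ up to and including $I_i$. Since $a_v=\delta^ja_{v_j}$, we can write
$$x'=\sum_{j=0}^k\delta^jx_j,\qquad x_j\in X_{v_j}\text{ available at }i.$$
By (4.6), $p(x')\le p_0/(1-\delta)$.

Altogether, $p^*\le p_0/(1-\delta)+\delta p^*$. Thus $p_0\ge(1-\delta)^2p^*\ge\gamma p^*$. $\square$

## 4.3 Counting the snapshots

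Suppose, contrary to (4.3), that $\sigma_m\le R$ for some $m<hn/2$. For each node $v$ let
$$t_v:=\min\{m:\ \sigma_m^2\le R^2\ell(v)\}.$$
Then $t_v<hn/2$, and $t_u\le t_v$ when $u$ is a child of $v$. Let $M_v$ be the number of indices $m<t_v$ for which the type of $f_m$ is $v$ or a descendant of $v$.

**Lemma 4.3** *For every node $v$, $M_v\ge\operatorname{ht}(v)\,n_v/2$.*

**Proof:** We use induction on the height, the claim being trivial for leaves. Suppose it holds for the children of $v$ but fails for $v$. Before step $t_v$, proper descendants of $v$ account for at least $(\operatorname{ht}(v)-1)n_v/2$ snapshots. Hence fewer than $n_v/2$ snapshots have type $v$, and fewer than $hn_v/2$ have the type of a proper descendant.

For $m<t_v$, the last leaf of $v$ satisfies the inequality in (4.4). So $i_m$ is not to the right of that leaf. Consequently $J_w(i_m)\cap I_v=\emptyset$ for every proper ancestor $w$ of $v$. Thus, before step $t_v$, only snapshots whose type is $v$ or a descendant of $v$ have a component on $I_v$.

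List the distinct snapshots of these types as $\Theta z_j+e_j$, with $z_j\in\mathbb R^{I_v}$. On $\mathbb R^{I_v}$ define
$$\Gamma:=\Theta^{-2}+\sum_{\text{type}\ne v}z_jz_j^T,\qquad\Gamma':=\sum_{\text{type}=v}z_jz_j^T.$$
Take $z=a_v\xi$ with $\xi\in\{-1,1\}^{I_v}$, and consider a copy of $\Theta z$ that has not been selected. In its squared distance to $V_{t_v}$, keep only the coordinates in $I_v$ and those along the $e_j$. This gives
$$\sigma_{t_v}^2\ge\min_c\Bigl\{\Bigl|\Theta\Bigl(z-\sum_jc_jz_j\Bigr)\Bigr|^2+|c|^2\Bigr\}=z^T(\Gamma+\Gamma')^{-1}z.$$
Averaging over the signs $\xi$ yields
$$\sigma_{t_v}^2\ge a_v^2\operatorname{tr}(\Gamma+\Gamma')^{-1}.\tag{4.7}$$

The kernel of $\Gamma'$ has an orthonormal basis $y_1,\dots,y_k$ with $k>n_v/2$. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}(\Gamma+\Gamma')^{-1}\ge\sum_{j=1}^k\frac1{y_j^T\Gamma y_j}\ge\frac{k^2}{\operatorname{tr}\Gamma}>\frac{n_v^2}{4\operatorname{tr}\Gamma}.\tag{4.8}$$

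To bound $\operatorname{tr}\Gamma$, put $s_u:=a_u^2n_u$. Passing from a node $u$ to a child divides this number by $\delta^2B\ell(u)\ge1$. So every proper descendant $u$ of $v$ satisfies
$$s_u\le s:=\frac{a_v^2n_v}{\delta^2B\ell(v)}.$$
A snapshot of type $u$ has $|z_j|^2\le s_u$, and the entries of $\Theta^{-2}$ on a leaf $i$ equal $s_i$. Therefore
$$\operatorname{tr}\Gamma\le sn_v+\tfrac12shn_v\le\tfrac32hsn_v.$$
Inserting this into (4.7) and (4.8), we find
$$\sigma_{t_v}^2>\frac{a_v^2n_v}{6hs}=\frac{\delta^2B\ell(v)}{6h}\ge R^2\ell(v).$$
This contradicts the definition of $t_v$. $\square$

For the root $v$, Lemma 4.3 gives $t_v\ge M_v\ge hn/2$, a contradiction. This proves (4.3), and with it Theorem 4.1. $\square$

## 4.4 Optimality of the upper estimates

**Corollary 4.4** *Let $0<\gamma<1$.*

*(i) Fix $R\ge1$. For all sufficiently large $n$, there are a finite set with $d_n\le1$ and a rule obeying (4.1) such that every sequence of criteria gives $\sigma_m>R$ for all $m\le n\alpha(n)/13$.*

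*(ii) Fix an integer $K\ge1$. There is $c=c(\gamma,K)>0$ such that, for all sufficiently large $n$, there are a finite set with $d_n\le1$ and a rule obeying (4.1) for which every sequence of criteria gives*
$$\sigma_{Kn}\ge c\,\alpha_{8K+5}(n)^{1/2}.$$

**Proof:** For (i) we may assume $R\ge1/\delta$. Take
$$h:=\lfloor\alpha(n)/3\rfloor,\qquad B:=\lceil6hR^2\delta^{-2}\rceil,\qquad j:=\lceil\log_2B\rceil.$$
Iterating (3.1) gives $A_{k+j}(3)\ge A_k(2+2^j)\ge A_k(B)$ for every $k$. Since $j=O(\log h)$, we have $2h+3+j<\alpha(n)$ for large $n$. Hence
$$A_{2h+3}(B)\le A_{2h+3+j}(3)<n.$$
So Theorem 4.1 applies, and $hn/4>n\alpha(n)/13$ for large $n$.

For (ii), apply Theorem 4.1 with $h:=4K+1$, $B:=\alpha_{8K+5}(n)-1$ and $R:=\delta\sqrt{B/(6h)}$. $\square$

Take $\varepsilon=R=2/\gamma$ in (i). The sets obtained have $N(\gamma\varepsilon/2)\le n$, so the order $n\alpha(n)$ in Theorem 3.2 cannot be improved. Part (ii) shows that the oversampling in Theorem 3.3 must grow linearly with $k$.

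**Remark 4.5** When $p=\operatorname{dist}(\cdot,W)$, the rule of §4.2 amounts to the exact maximization of an estimator as in (1.2), depending on the step. Put $\Delta_W:=p$ on the available elements and $\Delta_W:=\gamma p$ on the others. Then (1.2) holds with $c_*=1$ and $C_*=1/\gamma$, and by Lemma 4.2 the selected element maximizes $\Delta_W$.

**Remark 4.6** The lower bound uses both $\gamma<1$ and the triangle inequality for the criterion. It does not cover exact maximization of the true error, or methods that prescribe a parameter by a nonconvex rule. Whether $O(n)$ snapshots suffice in those settings is left open. In the upper bound, the tolerance is an input, and we have not bounded the arithmetic spent on the finite dimensional searches in Lemma 2.3.
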